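\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Def}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathcal K}
\newcommand{\J}{\mathcal J}
\newcommand{\V}{\mathcal V}
\newcommand{\e}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\zb}{{\bar z}}
\allowdisplaybreaks

\title[Topology of the admissible set for the 2D LLG equation]{Topology of the admissible set in the magnetization control problem for the 2D Landau-Lifshitz-Gilbert equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the set of box-constrained magnetic fields for which the Landau-Lifshitz-Gilbert (LLG) equation, with Neumann data on a smooth bounded planar domain, has a regular solution on $[0,T]$. For every domain, every $T$ and every bounded box containing a fixed ball about the zero field, we construct smooth initial data for which this set has infinitely many connected components. For these data the $L^4$ tracking problem of Patnaik and Kumarasamy has infinitely many local minimizers, whatever the targets. Given the targets and $N\ge1$, some initial datum has at least $N+1$ global minimizers. We also find a loop of initial data such that every $H^2$-close loop contains a datum whose uncontrolled solution blows up by time $T$. No symmetry is imposed on the perturbation. The main tool is a reduced equation for the size and phase of a small skyrmion in a weak field, with an error that does not depend on how close the skyrmion comes to collapse.
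\end{abstract}
\maketitle

\section{Introduction}

Let $\Omega\subset\R^2$ be a smooth bounded domain occupied by a ferromagnet. If only the exchange interaction and an applied field $u$ are retained, and the physical constants are set to one, the magnetization $m:\Omega\times[0,T]\to\mathbb S^2$ obeys
\begin{equation}\label{LLG}
\begin{cases}
m_t=m\times(\Delta m+u)-m\times(m\times(\Delta m+u))&\text{in }\Omega_T=\Omega\times(0,T),\\
\frac{\partial m}{\partial\eta}=0\ \text{ on }\partial\Omega,\qquad m(\cdot,0)=m_0 .
\end{cases}
\end{equation}
Solutions may become singular. Patnaik and Kumarasamy \cite{PS} deal with this in the control problem by choosing the cost
\begin{equation}\label{cost}
\J(m,u)=\frac14\int_{\Omega_T}|\nabla m-\nabla m_d|^4+\frac12\int_\Omega|m(T)-m_\Omega|^2+\frac12\int_{\Omega_T}\big(|u|^2+|\nabla u|^2\big),
\end{equation}
whose first term excludes singularities. They minimize it over the controls in a box $a\le u\le b$ that produce a regular solution. They obtain an optimal control, first and second order conditions, and a smallness condition on the adjoint state under which a critical point is the unique global minimizer.

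The box is convex, but the singular controls have been removed from it, and \eqref{cost} raises an infinite barrier around them. This leads to our question: \emph{is what remains connected?} If it is not, a continuous descent method is confined to the piece in which it starts.

Optimal control of the LLG equation was treated in one dimension in \cite{DKPS}, and for small two-dimensional data in \cite{PS1}. For other nonlinear equations, Pighin \cite{Pi} and Christof and Hafemeyer \cite{CH} produced several global minimizers by choosing the target suitably. Here the targets are arbitrary, and the multiplicity comes from the topology of the constraint set.

Finite time blow-up for the two-dimensional LLG equation on $\R^2$ was constructed by Xu and Zhao \cite{XZ} in the equivariant class, and by Wei, Zhang and Zhou \cite{WZZ} without symmetry. For the harmonic map flow, D\'avila, del Pino and Wei \cite{DPW} proved that their blow-up solutions are stable in codimension one. Closest to this paper is the work of van den Berg and Williams \cite{BW}. Using the Hopf invariant, they showed for a Dirichlet problem that certain loops of data must contain a solution that blows up in \emph{finite or infinite} time. Their formal asymptotics predict that finite time blow-up has codimension one. The idea of detecting a singularity with a loop is theirs. To our knowledge, the corresponding finite time statement has not been proved for the LLG equation without symmetry.

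\medskip
\noindent{\bf The results of this paper are the following.} They hold for every $\Omega$, every $T$, and every bounded box containing a fixed ball about zero. The initial data are specially constructed.
\begin{itemize}
\item There are smooth data for which the admissible controls split into infinitely many open and closed classes. For all targets, each class contains a local minimizer of $\J$ (Theorem \ref{T1}).
\item For all targets and every $N$, some datum has $N+1$ global minimizers lying in different classes (Theorem \ref{T2}).
\item There is a loop of data along which blow-up can be prevented for each datum, but not by a control depending continuously on the datum. Taking $u=0$ gives finite time blow-up that persists under all small perturbations of the loop (Theorem \ref{T3}).
\end{itemize}

The mechanism is simple to describe. A skyrmion is the harmonic map with stereographic coordinate $p/(z-\xi)$. It has size $|p|$ and phase $\arg p$, and it collapses when $p$ reaches $0$. We place a small ripple at some distance from it. Until the ripple arrives, the control can wind $p$ around the origin any number of times, because a smaller skyrmion is easier to turn. Afterwards the ripple overpowers every field in the box and pushes $p$ into the right half-plane. The number of turns is then an invariant.

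To prove this we must follow $p$ for \emph{every} admissible control, with no lower bound on $|p|$. Theorem \ref{T4} does so. Equations of its type arise in the matched asymptotics of \cite{BHK,BW} and for the particular solutions built in \cite{DPW,WZZ}. Our proof uses the parabolic equation for the antiholomorphic derivative, as in Song and Waldron \cite{SW}. Non-concentration of the tension, which is one of its steps, was studied for the harmonic map flow by He, Li and Song \cite{HLS}.

Section \ref{S2} contains the statements and two preliminary lemmas. Section \ref{S3} derives the reduced equation, and Section \ref{S4} constructs the winding controls. Local and global minimizers are treated in Section \ref{S5}, and blow-up in Section \ref{S6}.

\section{Main Results and Function Spaces}\label{S2}

\subsection{Main Results}

Set
\[
\mathcal H=\Big\{m_0\in H^2(\Omega;\mathbb S^2):\tfrac{\partial m_0}{\partial\eta}=0\Big\},\qquad
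\mathcal M=L^2(0,T;H^3(\Omega))\cap H^1(0,T;H^1(\Omega)).
\]
A \emph{regular solution} is a solution of \eqref{LLG} in $\mathcal M$. Let $\K(m_0)$ be the set of $u\in L^2(0,T;H^1(\Omega))$ that satisfy $a\le u\le b$ componentwise and have a regular solution. It carries the topology of $L^2(0,T;H^1(\Omega))$. We write $\J(u)$ for the cost of $u$ and its state. By \emph{targets} we mean any $m_d,m_\Omega$ with $\nabla m_d\in L^4(\Omega_T)$ and $m_\Omega\in L^2(\Omega)$. Our assumption on the box is
\begin{equation}\label{box}
a,b\in L^\infty(\Omega_T;\R^3),\qquad a_j\le-h<h\le b_j\quad(j=1,2,3)\quad\text{for a constant }h>0 .
\end{equation}

\begin{Thm}[Components and Local Minimizers]\label{T1}
Assume \eqref{box}, and let $N\ge1$ and $\delta>0$. There is a smooth, $2\pi\Z^N$-periodic family of smooth data $m_0^\theta\in\mathcal H$, $\theta\in\R^N$, with $\frac12\int_\Omega|\nabla m_0^\theta|^2<4\pi N+\delta$, and there are sets $\K_\theta$, with the following properties.
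\begin{enumerate}
\item[(i)] For every $\theta$, the set $\K(m_0^\theta)$ is the disjoint union of the nonempty, relatively open sets $\K_{\theta+2\pi n}$, $n\in\Z^N$.
\item[(ii)] For all targets, $\J$ attains its minimum $\V(\theta)$ over $\K_\theta$. The function $\V$ is continuous, and $\V(\theta)\ge c|\theta|^2-C$ for some $c,C>0$.
\end{enumerate}
In particular, $\K(m_0^\theta)$ has infinitely many components, and $\J$ has infinitely many local minimizers on it.
\end{Thm}

The admissible set of \cite{PS} is the sublevel set $\K(m_0)\cap\{\J\le R/2\}$. For our data it meets finitely many classes, and their number tends to infinity with $R$.

\begin{Thm}[Multiplicity of Global Minimizers]\label{T2}
In Theorem \ref{T1}, for all targets there is $\theta$ such that $\J$ has at least $N+1$ global minimizers on $\K(m_0^\theta)$, lying in different components.
\end{Thm}

\begin{Thm}[Blow-up Along Loops]\label{T3}
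Assume \eqref{box}, and let $m_0^\theta$ be the family constructed for Theorem \ref{T1} with $N=1$. There is $\delta'>0$ with the following property. Let $\theta\mapsto(\widetilde m_0^\theta,u^\theta)$ be a continuous $2\pi$-periodic map into $\mathcal H\times L^2(0,T;H^1(\Omega))$ with
\[
\|\widetilde m_0^\theta-m_0^\theta\|_{H^2}<\delta',\qquad a\le u^\theta\le b\qquad\text{for all }\theta .
\]
Then for some $\theta$ the pair $(\widetilde m_0^\theta,u^\theta)$ has no regular solution on $[0,T]$.
\end{Thm}

With $u^\theta=0$, this says that finite time blow-up has codimension at most one in the sense of \cite{BW}. We do not prove that the codimension is exactly one, and we obtain no blow-up rate.

The box is essential in Theorem \ref{T1}, as the next observation shows.

\begin{Pro}\label{P1}
Let $m_0\in\mathcal H\cap H^3(\Omega)$, and let $a,b$ be independent of $t$, with infinite values allowed. If $a\le-\Delta m_0\le b$, then $\K(m_0)$ is contractible.
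\end{Pro}

The last theorem needs some notation. We identify $\R^2$ with $\C$, write $B_r=B_r(0)$, and put $X_c=X_1+iX_2$ for $X\in\R^3$. Let
\[
S(w)=\frac{(2\operatorname{Re}w,\,2\operatorname{Im}w,\,1-|w|^2)}{1+|w|^2},\qquad Q_{p,\xi}(z)=S\Big(\frac p{z-\xi}\Big),\qquad \nu=1+i .
\]
Thus $S(0)=e_3$ and $S(\infty)=-e_3$. The holomorphic and antiholomorphic derivatives of $m$ are
\[
\sigma=\tfrac12(\partial_1m-m\times\partial_2m),\qquad\psi=\tfrac12(\partial_1m+m\times\partial_2m).
\]
With $F=(\min\{m_3,0\})^2$, we define the position and the complex size of $m$ by
\begin{equation}\label{mom}
\xi[m]=\frac{\int_{B_4}zF}{\int_{B_4}F},\qquad p[m]=\frac{\int_{B_4}(z-\xi[m])\,m_cF}{\int_{B_4}(1+m_3)F}.
\end{equation}
Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$, and write $\chi(z)=\chi(|z|)$. Put $\omega(z)=\min\{1,e^{6-|z|}\}$ and $L=|\log\e|$.

\begin{Def}\label{prep}
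Fix $M\ge1$ and $v_0\in C_c^\infty(\C)$. Let $\Omega$ contain $B_{\e^{-1/4}}$. A datum $m_0\in\mathcal H$ is \emph{$\e$-prepared} if
\[
\frac12\int_\Omega\omega|\nabla m_0|^2<4\pi+M\e^2,\qquad
\|\psi\|_{L^4(B_6)}+\|\sigma\|_{L^4(B_6\setminus B_1)}<M\e,
\]
and if, for some $p_0$ with $0<|p_0|\le M\e/L$,
\[
\|m_0-S(\chi p_0/z+\e v_0)\|_{L^\infty(B_{\e^{-1/4}})}<\e^2 .
\]
\end{Def}

\begin{Thm}[Reduced Equation]\label{T4}
Given $M$, $v_0$ and $\delta>0$, there are $\e_0,C>0$, independent of $\Omega$, such that the following holds for $\e\le\e_0$. Let $m$ be a regular solution on $[0,t_*]$, $t_*\le M$, with $\e$-prepared datum and $|u|\le M\e$. Then $p(t)=p[m(t)]$ and $\xi(t)=\xi[m(t)]$ are well defined, $p(t)\ne0$, and
\[
|p|+|\xi|+\|m-Q_{p,\xi}\|_{L^\infty(B_4)}\le C\e .
\]
Extend $u$ by zero, and let $V$ be the bounded solution of $V_t=\nu(\Delta V+\frac12u_c)$ on $\C$ with $V(0)=\e v_0$. Then for $t\le t_*$,
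\begin{equation}\label{law}
\left|\,p(t)\log\frac1{|p(t)|}-p(0)\log\frac1{|p(0)|}-2\nu\int_0^tV_\zb(0,s)\,ds\,\right|\le\delta\e .
\end{equation}
\end{Thm}

\subsection{Function Spaces and Inequalities}

The space $\mathcal M$ embeds in $C([0,T];H^2(\Omega))$, and compactly in $C(\overline{\Omega_T})$. We use two known facts.
\begin{enumerate}
\item[(F1)] The $\mathcal M$-norm of a regular solution is bounded in terms of $\|m_0\|_{H^2}$, $\|u\|_{L^2(0,T;H^1)}$ and $\|\nabla m\|_{L^4(\Omega_T)}$ \cite[Theorem 2.2]{PS}.
\item[(F2)] Regular solutions are unique. The pairs $(m_0,u)$ that have one form an open subset of $\mathcal H\times L^2(0,T;H^1)$, on which the solution map into $\mathcal M$ is continuous.
\end{enumerate}
For fixed $m_0$, (F2) is contained in \cite[Theorem 2.1, Proposition 5.1]{PS1} and \cite[Lemma 4.2]{PS}. The differential inequality for the difference of two solutions in the proof of that lemma does not use equality of the data. With local existence and a continuity argument, it gives (F2) in general.

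On vectors tangent to $\mathbb S^2$ at $m$, let $i$ act as $m\times$. Let $D$ be the covariant derivative, $\tau=\Delta m+|\nabla m|^2m$ the tension, and $u^\top$ the tangential part of $u$. Then \eqref{LLG} reads $m_t=\nu(\tau+u^\top)$, and
\[
\tfrac12|\nabla m|^2=|\sigma|^2+|\psi|^2,\qquad J:=m\cdot(\partial_1m\times\partial_2m)=|\sigma|^2-|\psi|^2,\qquad\tau=4D_z\psi .
\]
Where $m=S(w)$ with $w$ finite, we have $\sigma=dS(w_z)$ and $\psi=dS(w_\zb)$, and $dS$ multiplies lengths by $2/(1+|w|^2)$. The equation becomes
\begin{equation}\label{stereo}
\nu^{-1}w_t=\Delta w-8\mathcal N(w)w_zw_\zb+U,\qquad
\mathcal N(w)=\frac{\bar w}{1+|w|^2},\quad U=\frac{u_c-\bar u_cw^2}2-u_3w .
\end{equation}
Fix $q\in(2,4)$ with $(q-2)|\nu|\le\frac12\operatorname{Re}\nu$.

\begin{Lem}\label{Cac}
There are $c_0,c,C>0$ with the following property. Let $m$ be a regular solution, $s\in\{2,q\}$ and $\zeta\in C_c^\infty(\Omega)$. Whenever $\|\psi(t)\|_{L^2(\operatorname{supp}\zeta)}\le c_0$,
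\[
\frac d{dt}\int\zeta^2|\psi|^s+c\int\zeta^2|\psi|^{s-2}\big(|D\psi|^2+|\sigma|^2|\psi|^2\big)
\le C\int|\nabla\zeta|^2|\psi|^s+C\int\zeta^2|\psi|^{s-2}|u|^2 .
\]
The same holds with $\sigma$ and $\psi$ interchanged.
\end{Lem}

\begin{proof}
Since $D_t\psi=D_\zb m_t$ and $[D_1,D_2]=-iJ$,
\[
D_t\psi=\nu\big(D_1^2\psi+D_2^2\psi-|\sigma|^2\psi+|\psi|^2\psi+D_\zb u^\top\big).
\]
Test with $\zeta^2|\psi|^{s-2}\psi$, and integrate by parts in the second order terms and in the term containing $u$. Differentiating $|\psi|^{s-2}$ in the second order terms costs at most $(s-2)|\nu|\int\zeta^2|\psi|^{s-2}|D\psi|^2$, which is absorbed by the choice of $q$. Young's inequality now gives the claim with the extra term $C\int\zeta^2|\psi|^{s+2}$. The embedding $W^{1,1}\subset L^2$, applied to $\zeta|\psi|^{1+s/2}$, yields
\[
\int\zeta^2|\psi|^{s+2}\le C\|\psi\|_{L^2(\operatorname{supp}\zeta)}^2\int\big(\zeta^2|\psi|^{s-2}|D\psi|^2+|\nabla\zeta|^2|\psi|^s\big).
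\]
So this term is absorbed if $c_0$ is small. The reflection $x_2\mapsto-x_2$ interchanges $\sigma$ and $\psi$.
\end{proof}

We next record two properties of \eqref{mom}. Let $|\xi'|\le1$ and $0<|p'|\le1$. For $m=Q_{p',\xi'}$ we have $(z-\xi')m_c=p'(1+m_3)$, so \eqref{mom} returns $(\xi',p')$. If $\|m-Q_{p',\xi'}\|_{L^\infty(B_4)}\le\delta$ with $\delta$ small, then $F$ is supported in $B_{2|p'|}(\xi')$, and both denominators are comparable to $|p'|^2$. Hence
\begin{equation}\label{stab}
|p[m]-p'|+|\xi[m]-\xi'|\le C\delta|p'| .
\end{equation}
If $m$ depends on $t$ and satisfies such a bound at each time, differentiation of \eqref{mom} and the Cauchy-Schwarz inequality give
\begin{equation}\label{speed}
|\dot p|+|\dot\xi|\le C\|m_t\|_{L^2(B_{2\la}(\xi))}.
\end{equation}
Here and below, $\la=|p|$ and $y=z-\xi$.

\begin{Lem}\label{shape}
Let $m\in H^2(B_4;\mathbb S^2)$ satisfy $m_3>0$ on $\{\frac12\le|z|\le4\}$ and have degree one over $-e_3$. Suppose that $\|\psi\|_{L^q(B_4)}\le\delta$ and that $|m-e_3|\le\delta$ on $\partial B_4$, with $\delta$ sufficiently small. Then $p=p[m]$ and $\xi=\xi[m]$ satisfy $0<\la\le C\delta$ and $|\xi|\le1$. Moreover, for some $k$ with $\|k\|_{L^q(B_3)}\le C\delta$,
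\begin{equation}\label{sh}
\|m-Q_{p,\xi}\|_{L^\infty(B_4)}\le C\delta,\qquad|\nabla m|\le\frac{C\la}{|y|^2}+k\quad\text{on }B_3\setminus B_\la(\xi).
\end{equation}
\end{Lem}

\begin{proof}
We use a matrix form of the classical similarity principle. Regard $m=S(w)$ as the line $\C(w,1)\subset\C^2$, with orthogonal projector $\Pi$, and put $A=(I-\Pi)\Pi_\zb$. Then $|A|=|\psi|/2$. Every local nonvanishing section $\Psi$ of the line satisfies $A\Psi=(I-\Pi)\Psi_\zb$.

The Cauchy transform maps $L^q(B_4)$ into $W^{1,q}(B_4)\subset C(\overline{B_4})$. A Neumann series therefore gives a matrix function $g$ with $g_\zb=Ag$ and $\|g-I\|_{W^{1,q}}\le C\delta$. Now $(g^{-1}\Psi)_\zb=g^{-1}\Pi\Psi_\zb$ is parallel to $g^{-1}\Psi$. So the ratio $f$ of the two components of $g^{-1}\Psi$ is meromorphic, and
\[
|m-S(f)|\le C\delta,\qquad|\nabla m|\le C\big(|\nabla g|+|\nabla S(f)|\big).
\]
By the degree condition, $f$ has exactly one pole $\xi'$. It is simple, and $|\xi'|<\frac12$. Write $f=p'/(z-\xi')+f_0$. Since $|f|\le C\delta$ on $\partial B_4$, the residue theorem gives $|p'|\le C\delta$. Hence $|f_0|\le C\delta$ on $B_4$ and $|f_0'|\le C\delta$ on $B_3$. As $S$ is Lipschitz on $\C$, we obtain \eqref{sh} with $(p',\xi')$ in place of $(p,\xi)$. By \eqref{stab} we may pass to $(p,\xi)$.
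\end{proof}

\section{Motion of a Small Skyrmion}\label{S3}

In this section $m$ is as in Theorem \ref{T4}, $\e$ is small, and constants depend only on $M$ and $v_0$. Put
\[
G_r(t)^2=\int_{B_r}\big(|D\psi|^2+|\sigma|^2|\psi|^2\big).
\]

\subsection{A Priori Estimates}

\begin{Lem}\label{apr}
For $t\le t_*$ we have $\int_{B_6}|\nabla m|^2\le C$ and
\begin{equation}\label{bounds}
\int_\Omega\omega|m-e_3|^2+\int_{\Omega\setminus B_1}\omega|\nabla m|^2+\int_{B_6}|\psi|^2+\|\psi\|_{L^q(B_4)}^2+\int_0^t\Big(G_5^2+\int_\Omega\omega|m_t|^2\Big)\le C\e^2 .
\end{equation}
Moreover, Lemma \ref{shape} applies to $m(t)$ with $\delta=C\e$, and
\[
|\xi|\le C\e,\qquad\la\le C\e L^{-1/2}.
\]
\end{Lem}

\begin{proof}
Work first on an interval $[0,t']$ on which $m_3>0$ on $\{\frac12\le|z|\le4\}$. This condition holds at $t=0$, and the degree over $-e_3$ remains equal to one.

On $\mathbb S^2\setminus\{-e_3\}$ the area form is $d\Lambda$, where $\Lambda=(m_1dm_2-m_2dm_1)/(1+m_3)$. Hence $\int_{B_r}J=4\pi+\int_{\partial B_r}m^*\Lambda$ for $\frac12\le r\le1$. With $\gamma=1-\chi(2z)$, averaging in $r$ gives
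\[
\Big|\int(1-\gamma^2)J-4\pi\Big|\le C\int_{B_1}\gamma\,|m-e_3|\,|\nabla m| .
\]
Define $E=\frac12\int\omega|\nabla m|^2$ and
\[
X=\int(1-\gamma^2)|\psi|^2+\int\omega\gamma^2|\nabla m|^2,\qquad Y=\int\omega|m-e_3|^2,\qquad W=\int_0^t\!\!\int\omega|m_t|^2 .
\]
Since $\frac12|\nabla m|^2=J+2|\psi|^2$, Young's inequality gives
\[
E\ge4\pi+\tfrac14X-CY .
\]
By the boundary condition,
\[
\dot E=-\int\omega\,\tau\cdot m_t-\int(\nabla\omega\cdot\nabla m)\cdot m_t .
\]
Here $\tau\cdot m_t=\operatorname{Re}(\nu^{-1})|m_t|^2-u\cdot m_t$. Also $|\nabla\omega|\le\omega$, and $\nabla\omega=0$ on $B_6$. So $\dot E+c\dot W\le C\e^2+CX$, and therefore
\[
X+W\le C\e^2+CY+C\int_0^tX .
\]
For any $\alpha>0$ we have $Y\le Y(0)+\alpha W+\alpha^{-1}\int_0^tY$, and $Y(0)\le C\e^2$ by Definition \ref{prep}. Taking $\alpha$ small and using Gronwall's inequality, we find $X+Y+W\le C\e^2$ and $E\le C$.

Lemma \ref{Cac} with $s=2$ now gives $\int G_5^2\,dt\le C\e^2$. By Ladyzhenskaya's inequality, the norm of $\psi$ in $L^4(B_5\times(0,t'))$ is at most $C\e$. Lemma \ref{Cac} with $s=q$ then gives $\|\psi(t)\|_{L^q(B_4)}\le C\e$.

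Apply the same two steps to $\sigma$ on the annuli $B_6\setminus B_1\supset B_5\setminus B_2\supset B_4\setminus B_3$. They give $\|\sigma(t)\|_{L^q(B_4\setminus B_3)}\le C\e$. By Morrey's inequality, $|m-e_3|\le C\e$ on $\partial B_4$. Thus Lemma \ref{shape} applies with $\delta=C\e$.

By \eqref{stab}, $|\xi(0)|\le C\e$, and by \eqref{speed}, $|\xi(t)|\le C\e$. So \eqref{sh} gives $|m-e_3|\le C\e$ on $\{\frac12\le|z|\le4\}$. This improves the initial assumption, so by continuity we may take $t'=t_*$. Finally,
\[
c\la^2\log(1/\la)\le\int_{B_4}|Q_{p,\xi}-e_3|^2\le C\e^2 ,
\]
which gives the bound on $\la$.
\end{proof}

By \eqref{sh}, on $B_4\setminus B_\la(\xi)$ we have $m=S(w)$ with
\begin{equation}\label{wout}
|w-p/y|\le C\e,\qquad|w|\le2 .
\end{equation}
Poincar\'e's inequality and the closeness of $m$ to $Q_{p,\xi}$ also give
\begin{equation}\label{core}
\int_{B_{2\la}(\xi)}|\nabla m|\ge c\la .
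\end{equation}

\subsection{Reduced Equation}

Define
\[
K=\frac{\chi(y)-\chi(y/\la)}{\bar y},\qquad\mathcal P(t)=\int wK .
\]
The kernel $K$ is smooth and supported in $\{\la\le|y|\le2\}$. Frullani's integral gives
\begin{equation}\label{P}
\mathcal P=2\pi p\log\frac1\la+\int\Big(w-\frac py\Big)K .
\end{equation}

\begin{Lem}\label{flux}
Let $0<r<1$, and suppose that $|\xi|+2\la\le r/2$. For almost every $t$,
\[
\dot{\mathcal P}=\nu\int\Big(UK-2w_\zb\frac{\chi'(|y|)}{|y|}\Big)+\mathcal R,\qquad
|\mathcal R|\le C(G_r+r\e)+C\Big(\e+\frac\la r\Big)(G_5+\e).
\]
\end{Lem}

\begin{proof}
Let $\mu$ be the mean of $|\psi|$ over $B=B_{2\la}(\xi)$. Since $\int_B|\psi|\le C\e\la$, \eqref{core} implies $\int_B|\sigma|\ge c\la$. By Poincar\'e's inequality and $|\nabla|\psi||\le|D\psi|$,
\[
c\la\mu\le\int_B|\sigma||\psi|+\int_B|\sigma|\,\big||\psi|-\mu\big|\le C\la G_r .
\]
Thus $\mu\le CG_r$. We now insert \eqref{stereo} into $\dot{\mathcal P}=\int w_tK+\int wK_t$.

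\emph{The Laplacian.} We have $\int K\Delta w=-4\int w_\zb K_z$, where
\[
K_z=\frac{\chi'(|y|)}{2|y|}-\frac{\chi'(|y|/\la)}{2\la|y|}.
\]
The first part gives the stated term. The second contributes at most $C\mu$.

\emph{The nonlinear term.} By \eqref{wout}, it is bounded by
\[
C\int_{\la\le|y|\le2}\Big(\frac\la{|y|^2}+\frac\e{|y|}\Big)|\sigma||\psi| .
\]
Splitting at $\partial B_r$ and using the Cauchy-Schwarz inequality bounds the first part by $CG_r+C(\la/r)G_5$. By \eqref{sh}, the second part is at most
\[
C\e\int_{\la\le|y|\le2}\Big(\frac{\la|\psi|}{|y|^3}+\frac{k|\psi|}{|y|}\Big).
\]
The means of $|\psi|$ over consecutive dyadic discs about $\xi$ differ by at most $CG_5$. So the first summand has integral at most $C\sum_j2^{-j}(\mu+jG_5)\le CG_5$. For the second summand we use H\"older's inequality. We have $k\in L^q$ with $q>2$, and $|y|^{-1}\in L^s$ for all $s<2$. Also $\|\psi\|_{L^s(B_3)}\le C_s(G_5+\e)$ for all finite $s$. The integral is therefore at most $C\e(G_5+\e)$.

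\emph{The motion of the kernel.} We have $K_t=\dot\la\,\partial_\la K-\dot\xi K_z-\dot{\bar\xi}K_\zb$. Both $\partial_\la K$ and $K_z$ are bounded in $L^1$. Moreover,
\[
\Big|\int wK_\zb\Big|=\Big|\int w_\zb K\Big|\le C\|\psi\|_{L^q(B_3)}\le C .
\]
By \eqref{speed} and $|m_t|\le C(|D\psi|+|u|)$, we obtain $|\int wK_t|\le C(G_r+r\e)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Only \eqref{law} remains. Suppose that it fails for solutions $m_n$ at times $t_n$, with $\e_n\to0$ and $t_n\to t_\infty$. After time $t_n$, extend $m_n$ as a constant in time and $u_n$ by zero. We pass to subsequences freely.

\emph{Step 1: the limit away from the origin.} By \eqref{bounds} and \eqref{sh}, the functions $(m_n)_c/2\e_n$ are bounded in $H^1_tL^2_{loc}$ and in $L^\infty_tH^1_{loc}(\C\setminus\{0\})$. So they converge in $C_tL^2_{loc}(\C\setminus\{0\})$ to a function $v$, and $v(0)=v_0$. Also $(u_n)_c/2\e_n$ converges weakly$^*$ in $L^\infty$ to some $U_\infty$. Write \eqref{LLG} as
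\[
m_t=\Delta m+|\nabla m|^2m+\operatorname{div}(m\times\nabla m)+m\times u+u-(u\cdot m)m ,
\]
and take the first two components. Away from the origin, the nonlinear errors are $O(\e_n^2)$ in $L^1_{loc}$, or divergences of such terms. Hence
\begin{equation}\label{lin}
v_t=\nu(\Delta v+U_\infty)
\end{equation}
on $(\C\setminus\{0\})\times(0,t_\infty)$.

Since $\la_n=o(\e_n)$, \eqref{wout} shows that $v$ is bounded on $B_4$. For small $\rho$, let $\zeta_\rho$ be a smooth logarithmic cutoff, equal to $1$ on $B_{\rho^2}$ and to $0$ outside $B_\rho$, with
\[
\|\nabla\zeta_\rho\|_{L^2}^2+\|\Delta\zeta_\rho\|_{L^1}\le C/|\log\rho| .
\]
Multiplying test functions by $1-\zeta_\rho$ and letting $\rho\to0$ shows that \eqref{lin} holds across the origin. As $\int\omega|v|^2\le C$, the function $v$ is given by Duhamel's formula. In particular, $\nabla v$ is bounded. The time integral of the gradient of the heat kernel is integrable, so the linear solutions $V_n$ of the theorem satisfy
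\begin{equation}\label{Vn}
\e_n^{-1}\int_0^{t_n}(V_n)_\zb(0,t)\,dt\longrightarrow\int_0^{t_\infty}v_\zb(0,t)\,dt .
\end{equation}

\emph{Step 2: the remainder is negligible.} On compact subsets of $B_4\setminus\{0\}$ we have $|\Delta w_n|\le C(|D\psi_n|+|\sigma_n||\psi_n|)$. So $w_n/\e_n$ is bounded there in $L^2(0,t_n;H^2)$. By interpolation, $\nabla w_n/\e_n$ converges to $\nabla v$ strongly in space-time $L^2$ on such sets.

Apply Lemma \ref{Cac} with $s=2$ and $\zeta=\zeta_\rho$. Initially $\int_{B_\rho}|\psi_n|^2\le C\rho\e_n^2$, so
\[
\limsup_n\e_n^{-2}\int_0^{t_n}G_{\rho^2}^2\,dt\le C\rho+C\int_0^{t_\infty}\!\!\int|\nabla\zeta_\rho|^2|\nabla v|^2\le\frac C{|\log\rho|}.
\]
Use Lemma \ref{flux} with $r=\rho^2$, and let first $n\to\infty$ and then $\rho\to0$. This gives $\int_0^{t_n}|\mathcal R_n|\,dt=o(\e_n)$.

\emph{Step 3: comparison.} Put $Z_n=\e_n^{-1}p_n\log(1/\la_n)$. By \eqref{wout}, the integrand in \eqref{P} is bounded by $C\e_n/|y|$. Hence, uniformly for $t\le t_n$,
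\[
\mathcal P_n/\e_n=2\pi Z_n+\int\chi v/\zb+o(1).
\]
Next, $|U_n-\frac12(u_n)_c|\le C\e_n|w_n|$ on the support of $K_n$. Also $\int|w_nK_n|\to0$ and $K_n\to\chi/\zb$ in $L^1$, uniformly in time. Integrating Lemma \ref{flux}, we obtain
\[
2\pi\big(Z_n(t_n)-Z_n(0)\big)+\int\frac\chi\zb\big(v(t_\infty)-v_0\big)=I+o(1),
\]
where
\[
I=\nu\int_0^{t_\infty}\!\!\int\Big(U_\infty\frac\chi\zb-2v_\zb\frac{\chi'(|z|)}{|z|}\Big).
\]
On the other hand, test \eqref{lin} with $\chi/\zb$ and use $\partial_z(1/\zb)=\pi\delta_0$. This gives
\[
\int\frac\chi\zb\big(v(t_\infty)-v_0\big)=I-4\pi\nu\int_0^{t_\infty}v_\zb(0,t)\,dt .
\]
Thus $Z_n(t_n)-Z_n(0)\to2\nu\int_0^{t_\infty}v_\zb(0,t)\,dt$. Together with \eqref{Vn}, this contradicts the failure of \eqref{law}.
\end{proof}

\section{Construction of Admissible Controls}\label{S4}

Every smooth map $m$ into $\mathbb S^2$ solves the equation in \eqref{LLG} with the control $u=\nu^{-1}m_t-\tau$. The task is to keep this control small while the skyrmion turns. We use the inner correction familiar from \cite{BHK,BW}. Let
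\[
H_0(\varrho)=\frac{(1+\varrho)^2}{\varrho^2}\int_0^\varrho\frac{s\,ds}{(1+s)^2},\qquad H_1(\varrho)=\frac1\varrho\int_0^\varrho H_0 .
\]
These functions are smooth on $[0,\infty)$, and
\begin{equation}\label{H}
\varrho H_0'+\frac{2H_0}{1+\varrho}=1,\qquad
|H_1-\log(1+\varrho)|+|\varrho H_1'|+|\varrho^2H_1''|\le C .
\end{equation}

\begin{Lem}\label{real}
Let $p(t)\ne0$ be smooth, and put $\la=|p|$. Let $V(z,t)$ be smooth and odd in $z$, and put $\beta(t)=V_\zb(0,t)$. Define
\[
w=\chi\Big(\frac pz+\phi-\beta\zb\Big)+V,\qquad
\phi=\frac{\dot p}{4\nu}\,\zb\,H_1\Big(\frac{|z|^2}{\la^2}\Big),\qquad
\Theta=\frac{\dot p}{2\nu}\log\frac1\la-\beta ,
\]
\[
\delta_1=\la+|\dot p|+|\ddot p|+\frac{|\dot p|^2}\la+|\Theta|+|\dot\Theta|,\qquad\delta_2=\|V(t)\|_{C^3}.
\]
Then $m=S(w)$ is smooth. At any time when $\delta_1+\delta_2$ is below an absolute constant, $u=\nu^{-1}m_t-\tau$ satisfies
\[
|u|\le2\|\nu^{-1}V_t-\Delta V\|_{L^\infty}+C(\delta_1+\delta_2^2),
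\]
and $\|m-Q_{p,0}\|_{L^\infty(B_4)}\le C(\delta_1+\delta_2)$.
\end{Lem}

\begin{proof}
On $B_1$ write $w=p/z+\varphi$, where $\varphi=\phi+V-\beta\zb$. Then $1/w=z/(p+z\varphi)$ is smooth near $0$, so $m$ is smooth. By \eqref{stereo}, $|u|\le2|U|$, where
\[
U=\nu^{-1}w_t-\Delta w+8\mathcal N(w)w_zw_\zb .
\]
We have
\[
\phi-\beta\zb=\Theta\zb+\frac{\dot p}{4\nu}\,\zb\Big(H_1-2\log\frac1\la\Big).
\]
By \eqref{H}, the last bracket equals $\log(\la^2+|z|^2)+O(1)$. So $\phi-\beta\zb$ and its time derivative are $O(\delta_1)$ on $B_2$. Its first two space derivatives are $O(\delta_1)$ on $B_2\setminus B_1$. This proves the bound on $m-Q_{p,0}$, and the bound on $u$ for $|z|\ge1$.

On $B_1$, since $|\dot p|\log(1/\la)\le C(\delta_1+\delta_2)$, we have
\[
|\varphi|/|z|+|\nabla\varphi|\le C(\delta_1+\delta_2).
\]
Using $|\nabla\mathcal N(w)|\le C/(1+|w|^2)$, we deduce
\[
\mathcal N(w)w_z=-\frac{\la^2}{z(|z|^2+\la^2)}+O(\delta_1+\delta_2).
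\]
Now $\phi_\zb=\frac{\dot p}{4\nu}H_0(|z|^2/\la^2)$, so the differential equation in \eqref{H} says that
\[
\Delta\phi+\frac{8\la^2\phi_\zb}{z(|z|^2+\la^2)}=\frac{\dot p}{\nu z}.
\]
As $w_\zb=\varphi_\zb$ for $z\ne0$, it follows that
\[
U=\nu^{-1}V_t-\Delta V+\nu^{-1}(\phi-\beta\zb)_t-\frac{8\la^2(V_\zb-\beta)}{z(|z|^2+\la^2)}+O\big((\delta_1+\delta_2)^2\big).
\]
The function $V_\zb$ is even, so $|V_\zb-\beta|\le C\delta_2|z|^2$. The fraction is therefore $O(\la\delta_2)$.
\end{proof}

We now fix the ripple. Let $v_0=\zb f(|z|^2)$ be smooth and supported in $\{5<|z|<6\}$, and put $v^f=e^{\nu t\Delta}v_0$. The explicit heat kernel gives
\[
2\nu\int_0^1v^f_\zb(0,t)\,dt=\frac1{2\pi}\int_\C f(|z|^2)\,e^{-|z|^2/4\nu}.
\]
We can thus choose the complex-valued function $f$ so that
\begin{equation}\label{norm}
2\nu\int_0^1v^f_\zb(0,t)\,dt=1 .
\end{equation}

\begin{Pro}\label{wind}
For every $\kappa>0$ there are $r_0\in(0,\frac1{16})$, $R_1\ge6$ and $\e_1>0$ with the following property. For all $\e\le\e_1$ and all $\theta\in\R$, there is a smooth solution $(m,u)$ of the equation in \eqref{LLG} on $\C\times[0,\infty)$ such that:
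\begin{enumerate}
\item[(a)] $m(0)=S(\chi p_0/z+\e v_0)$, where $p_0=r_0e^{i\theta}\e/L$;
\item[(b)] $|u|\le\kappa\e$, and $(m,u)=(e_3,0)$ for $|z|\ge2R_1$;
\item[(c)] $p[m(t)]\ne0$, and its continuous argument starting from $\theta$ lies in $(-\frac{3\pi}2,\frac{3\pi}2)$ at $t=1$.
\end{enumerate}
\end{Pro}

\begin{proof}
Set
\[
v=v^f\,\big[1-\chi(t/t_1)\chi(z/2)\big]\,\chi(z/R_1)\,\chi(t/R_1).
\]
The functions $v^f$ and $\nabla v^f$ are bounded, and they are $O(e^{-c/t})$ on $B_4$. So we can fix $t_1<1$ small and $R_1$ large with $|\nu^{-1}v_t-\Delta v|\le\kappa/4$. The function $v$ is odd, equals $v_0$ at $t=0$, and vanishes on $B_2\times[0,t_1]$.

The smooth curve $\Gamma(t)=2\nu\int_0^tv_\zb(0,s)\,ds$ vanishes for $t\le t_1$ and is constant for $t\ge2R_1$. Its image has measure zero. Hence there are arbitrarily small $Z_*=r_0e^{i\theta_*}$ for which $Z=Z_*+\Gamma$ never vanishes. We choose the real number $\theta_*$ so that the continuous argument of $Z$ starting from $\theta_*$ lies in $(-\pi,\pi]$ at $t=1$.

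We apply Lemma \ref{real} with $V=\e v$, so that $\delta_2=O(\e)$. The path $p$ is defined in two stages.

\emph{Before the ripple arrives.} On $[0,t_1]$ we have $\beta=0$. Take smooth functions $\vartheta,\alpha:[0,t_1]\to[0,1]$ as follows. The function $\vartheta$ equals $1$ near the endpoints and $0$ on the middle third. The function $\alpha$ equals $0$ on the first third and $1$ on the last third. With $\la_0=r_0\e/L$ and $d\in(0,1)$, put
\[
p=\la_0\big(d+(1-d)\vartheta^3\big)\exp\big(i\theta+i(\theta_*-\theta)\alpha\big).
\]
On the outer thirds,
\[
|\dot p|\le C\la_0\vartheta^2,\qquad|\ddot p|\le C\la_0\vartheta,\qquad\la\ge\la_0\vartheta^3 .
\]
In particular $\vartheta\log(1/\la)\le\log(1/\la_0)+C$. So for small $\e$,
\[
\delta_1\le C\la_0\log(1/\la_0)\le2Cr_0\e ,
\]
where $C$ depends on $t_1$ but not on $d$, $\theta$ or $r_0$. On the middle third,
\[
\delta_1\le C(1+|\theta-\theta_*|)^2\,\la_0d\log\frac1{\la_0d}.
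\]
This is at most $r_0\e$ if $d$ is small enough in terms of $\theta$ and $\e$. We fix $r_0$ so small that Lemma \ref{real} gives $|u|\le\kappa\e$ on $[0,t_1]$ for all small $\e$.

\emph{After the ripple arrives.} For $t\ge t_1$ put $p=\e Z/L$. This joins the first stage smoothly. As $|Z|$ is bounded above and below, $\log(1/\la)=L+O(\log L)$. Moreover,
\[
\Theta=\e\,v_\zb(0,t)\Big(\frac{\log(1/\la)}L-1\Big).
\]
Hence $\delta_1=O(\e L^{-1}\log L)$, and again $|u|\le\kappa\e$ for small $\e$.

This proves (a) and (b). By Lemma \ref{real} and \eqref{stab}, $p[m(t)]=p(t)(1+O(\e))$ uniformly in $t$ and $\theta$. This gives (c).
\end{proof}

\section{Local and Global Optimal Controls}\label{S5}

\subsection{The Initial Data and the Invariant}\label{S51}

Let $h_1$ bound $|u|$ for all $u$ in the box. By Duhamel's formula there is an absolute constant $\kappa_0\in(0,1)$ with the following property. If $|u|\le\kappa_0\e$, then the source term contributes at most $\e/8$ to $2\nu\int_0^1V_\zb(0,t)\,dt$ in \eqref{law}. Apply Proposition \ref{wind} with $\kappa=\kappa_0h/h_1$.

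Fix distinct points $x_1,\dots,x_N\in\Omega$, and put $\ell=(\kappa_0\e/h_1)^{1/2}$. The $j$-th \emph{rescaled solution} is
\[
m(x_j+\ell z,\ell^2t),\qquad\text{with control }\ \ell^2u(x_j+\ell z,\ell^2t).
\]
Every control in the box rescales to one bounded by $\kappa_0\e$. Conversely, a rescaled control bounded by $\kappa\e$ comes from a control with $|u|\le h$.

For $\theta\in\R^N$, define $m_0^\theta$ in the $j$-th rescaled coordinates by
\[
m_0^\theta=S\Big(\chi\,\frac{r_0\e\,e^{i\theta_j}}{Lz}+\e v_0\Big)\qquad\text{on }B_6 ,
\]
and let it equal $e_3$ outside these $N$ discs. Each disc carries the energy $4\pi+2\int|\psi|^2=4\pi+O(\e^2)$. In rescaled coordinates, the other discs and the boundary are at distance at least $c\e^{-1/2}$. So each rescaling of $m_0^\theta$ is $\e$-prepared, with $M$ independent of $\e$ and $\theta$. We now fix $\e$ so small that $\ell^2\le T$, that the energy bound in Theorem \ref{T1} holds, and that Theorem \ref{T4} applies with $\delta=\frac18$.

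Let $u\in\K(m_0^\theta)$, and let $p_j(t)$, $0\le t\le1$, be the complex size of the $j$-th rescaled solution. It never vanishes, and $p_j(0)=r_0\e e^{i\theta_j}/L$. Since $r_0<\frac1{16}$, we have $|p_j(0)|\log(1/|p_j(0)|)\le\e/8$. By \eqref{law} and \eqref{norm},
\begin{equation}\label{sector}
\Big|\e^{-1}p_j(1)\log\frac1{|p_j(1)|}-1\Big|\le\frac38,\qquad\text{hence}\quad\operatorname{Re}p_j(1)>0 .
\end{equation}

\begin{Def}
The class $\K_\theta$ consists of the $u\in\K(m_0^\theta)$ such that, for every $j$, the continuous argument of $p_j$ starting from $\theta_j$ lies in $(-\frac\pi2,\frac\pi2)$ at $t=1$.
\end{Def}

The quantities \eqref{mom} are continuous under uniform convergence. Together with \eqref{sector}, this gives the following stability property.
\begin{enumerate}
\item[(S)] Let $\theta_k\to\theta$, $u_k\in\K(m_0^{\theta_k})$ and $u\in\K(m_0^\theta)$, and suppose that the states converge uniformly. Then for large $k$ we have $u_k\in\K_{\theta_k}$ if and only if $u\in\K_\theta$.
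\end{enumerate}

\subsection{Local Optimal Controls}

\begin{proof}[Proof of Theorem \ref{T1}]
(i) By \eqref{sector}, each $u\in\K(m_0^\theta)$ belongs to exactly one class $\K_{\theta+2\pi n}$. The classes are relatively open by (F2) and (S).

To see that $\K_\theta$ is nonempty, place at each $x_j$ the solution of Proposition \ref{wind} with angle $\theta_j$, and extend by $(e_3,0)$. For our small $\e$, the supports are disjoint and lie inside $\Omega$. The result is a smooth solution of \eqref{LLG} with $|u|\le h$. By property (c) and \eqref{sector}, its control lies in $\K_\theta$.

(ii) Let $\V(\theta)=\inf_{\K_\theta}\J$. Suppose that $\theta_k\to\theta$, that $u_k\in\K_{\theta_k}$, and that $\J(u_k)$ is bounded. By (F1), the states are bounded in $\mathcal M$. Along a subsequence, the controls converge weakly to some $u$ in the box, and the states converge uniformly and weakly in $\mathcal M$. The limit is the regular solution for $(m_0^\theta,u)$. By (S), $u\in\K_\theta$, and by weak lower semicontinuity, $\J(u)\le\liminf\J(u_k)$. So the infimum is attained and $\V$ is lower semicontinuous.

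If $u$ minimizes over $\K_\theta$, then (F2) and (S) show that $u\in\K_{\theta'}$ for $\theta'$ near $\theta$. Its cost depends continuously on $\theta'$. So $\V$ is also upper semicontinuous.

For the lower bound, let $u\in\K_\theta$ and work in the $j$-th rescaled coordinates. By \eqref{core} and H\"older's inequality, $\int_{B_4}|\nabla m|^4\ge c|p_j|^{-2}$. By \eqref{speed} and \eqref{bounds},
\[
|\theta_j|-\frac\pi2\le\int_0^1\frac{|\dot p_j|}{|p_j|}\,dt\le C\e\Big(\int_0^1\!\!\int_{B_4}|\nabla m|^4\Big)^{1/2}.
\]
The last integral is invariant under the rescaling, and it is at most $C(\J(u)+\|\nabla m_d\|_{L^4}^4)$. Hence $\V(\theta)\ge c|\theta|^2-C$.

Since each class is relatively open, its minimizer is a local minimizer on $\K(m_0^\theta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
The control $-\Delta m_0$ keeps $m_0$ at rest. For $s\in[0,T]$ and $u\in\K(m_0)$, let $u_s(t)=-\Delta m_0$ for $t<s$, and $u_s(t)=u(t-s)$ for $t>s$. This control lies in the box. Its state is $m_0$ followed by the delayed state of $u$, so $u_s\in\K(m_0)$. The map $(s,u)\mapsto u_s$ is continuous, and it joins the identity to a constant map.
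\end{proof}

\subsection{Global Optimal Controls}

We use Lebesgue's covering theorem \cite[Chapter IV]{HW}. It states that if finitely many closed sets cover an $N$-dimensional cube, and none of them meets two opposite faces, then some point belongs to $N+1$ of them.

\begin{proof}[Proof of Theorem \ref{T2}]
By Theorem \ref{T1}, the optimal value for the datum $m_0^\theta$ is $\min_n\V(\theta+2\pi n)$. Consider
\[
\mathcal S=\{\theta\in\R^N:\ \V(\theta)\le\V(\theta+2\pi n)\text{ for all }n\in\Z^N\}.
\]
This set is closed, and its translates by $2\pi\Z^N$ cover $\R^N$. On $\mathcal S$ we have $\V\le\max_{[0,2\pi]^N}\V$, so $\mathcal S$ is bounded. Apply Lebesgue's theorem in a cube whose side exceeds the diameter of $\mathcal S$. It gives $\theta$ and distinct $n_0,\dots,n_N$ with $\theta+2\pi n_k\in\mathcal S$ for every $k$. The minimizers over the classes $\K_{\theta+2\pi n_k}$ are then global minimizers on $\K(m_0^\theta)$.
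\end{proof}

\section{Blow-up Along Loops}\label{S6}

\begin{proof}[Proof of Theorem \ref{T3}]
The conditions in Definition \ref{prep} are open in $H^2$, and the loop $m_0^\theta$ is compact. So for small $\delta'$ the rescalings of all the $\widetilde m_0^\theta$ are $\e$-prepared, with the same $p_0=r_0\e e^{i\theta}/L$.

Suppose that every pair $(\widetilde m_0^\theta,u^\theta)$ has a regular solution. By Theorem \ref{T4} and (F2), the complex size $p^\theta(t)$ of the rescaled solution defines a continuous map
\[
(\R/2\pi\Z)\times[0,1]\longrightarrow\C\setminus\{0\}.
\]
By \eqref{stab}, $p^\theta(0)=p_0(1+O(\e))$. So at $t=0$ the loop $\theta\mapsto p^\theta(t)$ has winding number one about the origin. The derivation of \eqref{sector} still applies, so at $t=1$ this loop lies in the right half-plane and has winding number zero. This contradicts the homotopy invariance of the winding number.
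\end{proof}

\end{document}
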